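# Deep-layer limit analysis of the basic forward-backward-splitting induced network: unconstrained learning problems and the critical exponent $p=3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrolling the forward-backward-splitting (FBS) algorithm gives a neural network whose infinitely deep counterpart is a differential inclusion. Lin and Wu proved convergence of the associated learning problems when the parameters lie in a set that is bounded in $L^\infty$ and, for the convergence of minimizers, compact in $L^p$. We remove both restrictions and show that the outcome is decided by the exponent $p$ of the parameter penalty. For $p>3$ the optimal values converge. If the observations are linearly independent, the optimal parameters also converge strongly in $L^p$, along subsequences, to solutions of the limit problem. For arbitrary data they converge weakly, and an explicit augmented problem describes the limit. For the $\ell^1$ regularizer and standard losses and penalties, the values converge at the rate $1/N$ in the depth $N$. The condition $p>3$ is sharp. At $p=3$ the values converge to that of an impulsive control problem. For $p<3$, a nonpolynomial regularizer and pairwise nonparallel observations, the $\Gamma$-limit does not involve the differential inclusion at all.

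## 1. Introduction

This paper concerns the training of the basic FBS-network of Lin and Wu [1, 2] as its depth tends to infinity. Each layer of this network is one FBS step with its own matrix $A$, step size $\alpha$ and weight $\lambda$. Training minimizes a loss plus a penalty on the $L^p$ norms of these parameters. We ask when the penalty alone makes the training problem converge to its continuous-time analog.

The dynamical view of deep networks goes back to [3, 4]. Thorpe and van Gennip [5] proved convergence of the minimizers of ResNet training, obtaining compactness from an $H^1$ penalty across the layers. Variational limits have also been established for the learned primal-dual method [6] and for densely connected networks [7]. In optimal control, oscillation and concentration of minimizing sequences are treated by relaxation [8]; see [9] for systems with a maximal monotone term. Euler approximations of nonconvex differential inclusions are studied in [10, 11].

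For the basic FBS-network, the strongest results known to us are those of [2]. Theorem 3.7 and Corollary 3.9 there give convergence of the objective functionals on sets bounded in $L^\infty$. Theorem 3.13 there gives convergence of minimizers if the admissible set is also compact in $L^p$ and invariant under averaging over layers. No rate is given. Compactness excludes unconstrained training, and even simple box constraints. Our contributions are the following.

- For $p\ge3$, the objective functionals converge on the whole parameter space (Theorem 3.4). The optimal values converge without constraints if $p>3$, and under box constraints for every $p\ge1$ (Theorem 3.5). These two theorems contain the results just quoted, and the regularizer may be any finite convex function.
- For $p>3$ and linearly independent observations, unconstrained minimizers are relatively compact in $L^p$ and all their cluster points solve the limit problem (Theorem 3.9). This covers the single-sample problem analyzed in [2] whenever the observation is nonzero. For arbitrary data we identify the limit of the minimizers.
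- For $p>3$, a locally Lipschitz loss and the plain power penalty, the minimizers are bounded uniformly in the depth. The optimal values converge at the rate $N^{-1/2}$, and at the sharp rate $N^{-1}$ for separable regularizers (Theorem 3.10).
- For every $p\le3$, convergence of both values and minimizers to those of the limit problem can fail, and we describe what happens instead (Section 4). This includes the exponent $p=2$ used in the experiment of [2].

The number $3$ is the degree of $\alpha A^\top A$ in the parameters. Compactness of minimizers is not automatic, because the dynamics are nonlinear in the parameters and nothing penalizes differences between layers. We show that oscillations of $A$ act in the limit like additional rows of $A$ with zero observations. An algebraic Riccati equation then removes these rows, keeping the trajectories and strictly lowering the penalty. Hence minimizers cannot oscillate.

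Section 2 formulates the problems. Section 3 proves the convergence results, and Section 4 treats $p\le3$. Section 5 concludes, and the Appendix states the background results that we use.

## 2. Learning problems of the basic FBS-network and its deep-layer limit system

### 2.1. The forward systems and the learning problems

Let $T>0$, $h=T/N$, $t_k=kh$ and $\Omega_k=[t_k,t_{k+1})$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm; Remark 3.12 treats the spectral norm. A parameter is a point
$$u=(A,\alpha,\lambda)\in U:=\mathbb R^{m\times n}\times[0,\infty)\times[0,\infty),\qquad |u|:=\|A\|+\alpha+\lambda .$$
Let $\mathcal U^r=L^r([0,T];U)$. We identify the parameters $(u^k)_{k=0}^{N-1}$ of an $N$-layer network with the function equal to $u^k$ on $\Omega_k$. The set of such functions is $\mathcal U_N$, and $\mathcal P_N:\mathcal U^1\to\mathcal U_N$ averages over each $\Omega_k$.

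The data are initial states $x_j^0\in\mathbb R^n$, observations $b_j\in\mathbb R^m$ and labels $y_j\in\mathbb R^n$, for $j=1,\dots,J$. Starting from $x_j^0$, the network and its deep-layer limit system are
$$x_j^{k+1}=\operatorname{prox}_{h\alpha^k\lambda^k\mathcal R}\big(x_j^k-h\alpha^k(A^k)^\top(A^kx_j^k-b_j)\big),\qquad k=0,\dots,N-1,\tag{2.1}$$
$$\dot x_j+\alpha A^\top(Ax_j-b_j)+\alpha\lambda\,\partial\mathcal R(x_j)\ni0\qquad\text{a.e. on }[0,T].\tag{2.2}$$
Here $\operatorname{prox}_{\tau\mathcal R}=(I+\tau\partial\mathcal R)^{-1}$. Fix $p\in[1,\infty)$ and put $q=\max\{p,3\}$. For $x=(x_1,\dots,x_J)$ and $u\in\mathcal U^p$ let
$$\ell(x)=\frac1J\sum_{j=1}^J\mathcal L(x_j;y_j),$$
$$\mathcal H(u)=\beta_1\psi\Big(\frac1T\int_0^T\|A\|^p\Big)+\beta_2\psi\Big(\frac1T\int_0^T\alpha^p\Big)+\beta_3\psi\Big(\frac1T\int_0^T\lambda^p\Big).$$
The objective functionals are $\mathcal J_N(u)=\ell(x^N)+\mathcal H(u)$ and $\mathcal J(u)=\ell(x(T))+\mathcal H(u)$. The unconstrained learning problems are
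$$(\mathfrak Q_N):\quad V_N=\inf_{\mathcal U_N}\mathcal J_N,\qquad\qquad(\mathfrak Q):\quad V=\inf_{\mathcal U^q}\mathcal J .$$

### 2.2. Assumptions and further notations

The following two assumptions hold throughout.

(H1) $\mathcal R:\mathbb R^n\to\mathbb R$ is convex.

(H2) $\mathcal L$ and $\psi:[0,\infty)\to\mathbb R$ are continuous and nonnegative, and $\beta_1,\beta_2,\beta_3\ge0$.

They are weaker than (A1)–(A5) of [2]. We require neither $0\in\partial\mathcal R(0)$ nor a growth bound on $\partial\mathcal R$. Where stated, we also assume that the penalty is coercive:

(H3) $\beta_1,\beta_2,\beta_3>0$, and $\psi$ is strictly increasing and unbounded.

We call $\mathcal R$ *separable* if it is a sum of convex functions of the individual coordinates, as $\|\cdot\|_1$ is. Put $\nu=1$ in that case and $\nu=1/2$ otherwise. Constants $C$ may change from line to line and never depend on $N$ or $k$. We use freely that $\partial\mathcal R$ is monotone, has closed graph and is bounded on bounded sets, and that proximal maps are nonexpansive.

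## 3. Convergence properties of the learning problems without compactness assumptions

### 3.1. Forward systems with integrable coefficients and existence of solutions to $(\mathfrak Q_N)$

We first fix one sample and drop the index $j$. A *coefficient* is an integrable function $\varphi=(M,K,\mu)$ on $[0,T]$, where $M(t)\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $K(t)\in\mathbb R^{m\times n}$ and $\mu(t)\ge0$. Put $|\varphi|=\|M\|+\|K\|+\mu$ and
$$(M_k,K_k,\mu_k)=\int_{\Omega_k}\varphi,\qquad a_k=\int_{\Omega_k}|\varphi|,\qquad\omega_N(\varphi)=\max_ka_k .$$
Consider
$$\dot x+Mx-K^\top b+\mu\,\partial\mathcal R(x)\ni0,\tag{3.1}$$
$$x^{k+1}=\operatorname{prox}_{\mu_k\mathcal R}(x^k-M_kx^k+K_k^\top b).\tag{3.2}$$
These reduce to (2.2) and (2.1) when $\varphi=\Phi(u)$, where
$$\Phi(u)=(\alpha A^\top A,\ \alpha A,\ \alpha\lambda),\qquad|\Phi(u)|\le|u|^2+|u|^3 .$$

An absolutely continuous function $z$ is a *$\delta$-solution* for $\varphi$ if there are measurable $\bar z,\tilde z$ with $|\bar z-z|\le\delta$, $|\tilde z-z|\le\delta$ and
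$$\dot z+M\bar z-K^\top b+\mu\,\partial\mathcal R(\tilde z)\ni0\quad\text{a.e.}$$
The second estimate below is in the spirit of the sensitivity bounds for polyhedral subgradient flows discussed in [12].

**Lemma 3.1.** *Let $x$ be a solution and $z$ a $\delta$-solution for $\varphi$ on $[s,t]$. Suppose that $|x|,|z|,|\bar z|,|\tilde z|$ and $\int_s^t|\varphi|$ are at most $\rho$. Then, with $C=C(\rho)$,*
$$|z(t)-x(t)|^2\le|z(s)-x(s)|^2+C\delta\int_s^t|\varphi| .\tag{3.3}$$
*If $z(s)=x(s)$, then $|z(t)-x(t)|\le C\delta^\nu$.*

*Proof.* Let $e=z-x$. Almost everywhere, $\dot e=-M(\bar z-x)-\mu(\xi-\eta)$ with $\xi\in\partial\mathcal R(\tilde z)$ and $\eta\in\partial\mathcal R(x)$. Since $\langle e,Me\rangle\ge0$ and $\langle\tilde z-x,\xi-\eta\rangle\ge0$,
$$\langle e,\dot e\rangle\le-\langle e,M(\bar z-z)\rangle-\mu\langle z-\tilde z,\xi-\eta\rangle\le C\delta|\varphi| .$$
This gives (3.3), and the last assertion for $\nu=1/2$.

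Let $\mathcal R$ be separable and put $w_i=(|e_i|-\delta)_+$. Where $w_i>0$, the number $\tilde z_i-x_i$ is nonzero and has the sign of $e_i$, so $\operatorname{sign}(e_i)(\xi_i-\eta_i)\ge0$. Hence, almost everywhere,
$$\dot w_i\le\|M\|\,|\bar z-x|\le\|M\|\Big((n+1)\delta+\sum_lw_l\Big).$$
Summing over $i$ and applying Gronwall's inequality completes the proof. ∎

**Proposition 3.2.** *Fix $x^0$ and let $\|\varphi\|_{L^1}\le\rho$.*

1. *The inclusion (3.1) has a unique solution $x$ with $x(0)=x^0$. This solution and the iterates (3.2) are bounded by $C(\rho)$.*
2. *$\max_k|x^k-x(t_k)|\le C(\rho)\,\omega_N(\varphi)^\nu$.*
3. *If coefficients $\varphi_i$ converge weakly in $L^1$ to $\varphi$, their solutions converge uniformly to $x$.*

*Proof.* **Step 1: bounds.** Fix $\xi_0\in\partial\mathcal R(0)$ and let $c=\max\{1,|b|,|\xi_0|\}$. Since $\operatorname{prox}_{\tau\mathcal R}(\tau\xi_0)=0$, we have $|\operatorname{prox}_{\tau\mathcal R}(v)|\le|v|+\tau|\xi_0|$. By monotonicity, any solution of (3.1) satisfies $\langle x,\dot x\rangle\le c|\varphi||x|$. Thus
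$$1+|x^{k+1}|\le(1+ca_k)(1+|x^k|),\qquad|x(t)|\le|x(s)|+c\int_s^t|\varphi|\quad(s\le t).\tag{3.4}$$
This gives the bounds in (1). Uniqueness follows from (3.3) with $\delta=0$.

**Step 2: interpolation.** Write (3.2) as $x^{k+1}=x^k-M_kx^k+K_k^\top b-\mu_k\xi^{k+1}$ with $\xi^{k+1}\in\partial\mathcal R(x^{k+1})$. Define $z(0)=x^0$ and
$$\dot z=-Mx^k+K^\top b-\mu\xi^{k+1}\quad\text{on }\Omega_k .$$
Then $z(t_k)=x^k$ and $|\dot z|\le C|\varphi|$. Taking $\bar z=x^k$ and $\tilde z=x^{k+1}$, we obtain
$$|x^{k+1}-x^k|\le Ca_k,\qquad z\text{ is a }Ca_k\text{-solution on }\Omega_k .\tag{3.5}$$

**Step 3: passage to the limit.** Let $\varphi_i\rightharpoonup\varphi$ in $L^1$. Let $z_i$ be uniformly bounded $\delta_i$-solutions for $\varphi_i$, with $z_i(0)=x^0$ and $\delta_i\to0$. We claim that $z_i$ converges uniformly to a solution for $\varphi$.

Since $|\dot z_i|\le C|\varphi_i|$, the derivatives are uniformly integrable by the Dunford–Pettis theorem. Along a subsequence, $z_i\to x$ uniformly and $\dot z_i\rightharpoonup\dot x$ in $L^1$. Hence
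$$g_i:=-\dot z_i-M_i\bar z_i+K_i^\top b\ \rightharpoonup\ g:=-\dot x-Mx+K^\top b\quad\text{in }L^1,$$
where in this step $(M_i,K_i,\mu_i)=\varphi_i$. For $v\in\mathbb Q^n$ we have $\mu_i(\mathcal R(v)-\mathcal R(\tilde z_i))\ge\langle g_i,v-\tilde z_i\rangle$ a.e. As $\tilde z_i\to x$ uniformly, taking weak limits gives
$$\mu(\mathcal R(v)-\mathcal R(x))\ge\langle g,v-x\rangle\quad\text{a.e.}$$
By density this holds a.e. for all $v\in\mathbb R^n$ simultaneously. It says that $g\in\mu\,\partial\mathcal R(x)$, also where $\mu=0$. So $x$ is a solution, and uniqueness gives convergence of the whole sequence.

**Step 4.** Since $\omega_N(\varphi)\to0$, Step 3 applied to the interpolants of Step 2 gives existence. Lemma 3.1 and (3.5) give (2). Step 3 with $\delta_i=0$ gives (3). ∎

In particular, $\mathcal J$ is well defined on $\mathcal U^q$.

**Lemma 3.3.** *Under (H3), the problem $(\mathfrak Q_N)$ has a solution.*

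*Proof.* If $x=\operatorname{prox}_{\tau\mathcal R}(v)$, then $v=x+\tau\xi$ with $\xi\in\partial\mathcal R(x)$, and $x=\operatorname{prox}_{\tau'\mathcal R}(v+(\tau'-\tau)\xi)$ for every $\tau'\ge0$. Therefore
$$|\operatorname{prox}_{\tau'\mathcal R}(v')-x|\le|v'-v|+|\tau'-\tau||\xi| .$$
So $\mathcal J_N$ is continuous on the closed finite-dimensional cone $\mathcal U_N$. It is coercive by (H3). ∎

### 3.2. Convergence of objective functionals and optimal values

**Theorem 3.4** (Convergence of objective functionals without boundedness). *Let $p\in[1,\infty)$ and $u_N\to u$ in $\mathcal U^q$. Then $\mathcal J(u_N)\to\mathcal J(u)$ and $\mathcal J_N(\mathcal P_Nu_N)\to\mathcal J(u)$. In particular, for $p\ge3$ the functionals $\mathcal J_N\circ\mathcal P_N$ $\Gamma$-converge to $\mathcal J$ on all of $\mathcal U^p$.*

*Proof.* By Hölder's inequality, $\Phi$ is continuous from $L^3$ to $L^1$. The penalty $\mathcal H$ is continuous on $L^p$. So the first limit follows from Proposition 3.2(3).

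The maps $\mathcal P_N$ are contractions in $L^q$ and converge pointwise to the identity. Thus $\mathcal P_Nu_N\to u$ in $L^q$, and $\varphi_N:=\Phi(\mathcal P_Nu_N)\to\Phi(u)$ in $L^1$. Consequently
$$\omega_N(\varphi_N)\le\|\varphi_N-\Phi(u)\|_{L^1}+\omega_N(\Phi(u))\to0 .$$
The second limit now follows from Proposition 3.2(2) and (3). ∎

**Theorem 3.5** (Convergence of optimal values without compactness). *Let $\emptyset\ne\mathcal D\subset\mathcal U^q$ satisfy $\mathcal P_N\mathcal D\subset\mathcal D$ for all $N$. Assume that either*

- *(a) $\mathcal D$ is bounded in $L^r$ for some $r>3$, or*
- *(b) $p>3$ and (H3) holds.*

*Then $\inf_{\mathcal P_N\mathcal D}\mathcal J_N\to\inf_{\mathcal D}\mathcal J$. If $u_N\in\mathcal P_N\mathcal D$ and $\mathcal J_N(u_N)-\inf_{\mathcal P_N\mathcal D}\mathcal J_N\to0$, then $\mathcal J(u_N)\to\inf_{\mathcal D}\mathcal J$.*

*Proof.* Theorem 3.4, applied to constant sequences, gives $\limsup_N\inf_{\mathcal P_N\mathcal D}\mathcal J_N\le\inf_{\mathcal D}\mathcal J$.

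Let $u_N$ be as in the statement. This sequence is bounded in $L^r$; in case (b) this holds with $r=p$, because $\mathcal H(u_N)$ is bounded. So $\Phi(u_N)$ is bounded in $L^1$, and Hölder's inequality gives
$$\omega_N(\Phi(u_N))\le Ch^{1-3/r}\to0 .\tag{3.6}$$
By Proposition 3.2 and the uniform continuity of $\ell$ on bounded sets, $\mathcal J_N(u_N)-\mathcal J(u_N)\to0$. Since $u_N\in\mathcal D$, we have $\mathcal J(u_N)\ge\inf_{\mathcal D}\mathcal J$. Both assertions follow. ∎

On sets bounded in $L^\infty$, convergence in $L^p$ and in $L^q$ coincide. So Theorem 3.4 contains [2, Theorem 3.7]. If $\mathcal D$ is also compact in $L^p$, then Theorem 3.5 and the continuity of $\mathcal J$ give [2, Theorem 3.13].

### 3.3. Existence of solutions to $(\mathfrak Q)$ and convergence of minimizers

Let $(\mathfrak Q^+)$ be the problem $(\mathfrak Q)$ with $m$ replaced by $m+n$ and each $b_j$ padded with $n$ zeros. Denote its objective by $\mathcal J^+$ and its parameters by
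$$\hat u=(\hat A,\alpha,\lambda),\qquad\hat A=\begin{pmatrix}A\\E\end{pmatrix},\qquad E\in\mathbb R^{n\times n}.$$
Its states solve (3.1) with the coefficient
$$\Phi^+(\hat u)=\big(\alpha(A^\top A+E^\top E),\ \alpha A,\ \alpha\lambda\big).$$
We regard ordinary parameters as those with $E=0$. The next two lemmas show that $(\mathfrak Q^+)$ accounts exactly for oscillations.

**Lemma 3.6.** *For every $\hat A$ there are finitely many $A_i\in\mathbb R^{m\times n}$ and weights $\theta_i\ge0$ with sum $1$ such that*
$$\sum_i\theta_iA_i=A,\qquad\sum_i\theta_iA_i^\top A_i=A^\top A+E^\top E,\qquad\|A_i\|=\|\hat A\|\ \text{ for all }i .$$

*Proof.* We may assume $s:=\|E\|^2>0$. Write $E^\top E=\sum_l\sigma_le_le_l^\top$ with orthonormal $e_l$, so that $\sum_l\sigma_l=s$. Fix a unit vector $f\in\mathbb R^m$. The equation $t^2+2\langle f,Ae_l\rangle t=s$ has roots $t_l^-<0<t_l^+$. The matrices $A_l^\pm=A+t_l^\pm fe_l^\top$ satisfy $\|A_l^\pm\|^2=\|A\|^2+s$.

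Choose $\theta_l^\pm\ge0$ with $\theta_l^++\theta_l^-=\sigma_l/s$ and $\theta_l^+t_l^++\theta_l^-t_l^-=0$. The quadratic equation gives $\sum_\pm\theta_l^\pm(t_l^\pm)^2=\sigma_l$. Expanding the two sums proves the lemma. ∎

**Lemma 3.7.** *Put $\Psi(\hat u)=(\Phi^+(\hat u),\|\hat A\|^3,\alpha^3,\lambda^3)$. There are a closed convex set $\mathcal K$ containing the range of $\Psi$ and a Borel map $\Pi$ on $\mathcal K$ such that $\hat u=\Pi(\varphi,s_1,s_2,s_3)$ satisfies*
$$\Phi^+(\hat u)=\varphi,\qquad\|\hat A\|^3\le s_1,\qquad\alpha^3=s_2,\qquad\lambda^3\le s_3,$$
*and $\hat u=0$ when $s_2=0$.*

*Proof.* Let $\mathcal K$ consist of all $(M,K,\mu,s_1,s_2,s_3)$ with $M$ symmetric, $\mu,s_1,s_2,s_3\ge0$, and
$$\begin{pmatrix}M&K^\top\\K&s_2^{1/3}I\end{pmatrix}\succeq0,\qquad\operatorname{tr}M\le s_1^{2/3}s_2^{1/3},\qquad\mu\le s_2^{1/3}s_3^{1/3}.$$
This set is closed. It is convex because $s_2^{1/3}$, $s_1^{2/3}s_2^{1/3}$ and $s_2^{1/3}s_3^{1/3}$ are concave. At $\Psi(\hat u)$ the two scalar inequalities are equalities, and the quadratic form of the block matrix is $(z,w)\mapsto\alpha(|Az+w|^2+|Ez|^2)$. So $\Psi(\hat u)\in\mathcal K$.

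At a point of $\mathcal K$ with $s_2=0$, the inequalities force $\varphi=0$, and we set $\Pi=0$. Otherwise we set
$$\alpha=s_2^{1/3},\qquad A=K/\alpha,\qquad E=(M/\alpha-A^\top A)^{1/2},\qquad\lambda=\mu/\alpha .$$
The square root exists by the Schur complement criterion. Moreover $\|\hat A\|^2=\operatorname{tr}M/\alpha\le s_1^{2/3}$ and $\lambda\le s_3^{1/3}$. ∎

The third lemma removes the additional rows. Passing from a quadratic matrix inequality to an equality through a Riccati equation is a classical device of linear-quadratic control [13, 14].

**Lemma 3.8.** *Let $A,Z\in\mathbb R^{m\times n}$ and $E\in\mathbb R^{n\times n}$. There is a symmetric matrix $\Delta\succeq0$, a Borel function of $(A,E,Z)$, such that $\tilde A=A-Z\Delta$ satisfies*
$$\tilde A^\top\tilde A=A^\top A+E^\top E-\Delta .\tag{3.7}$$
*We have $\|\tilde A\|\le\|\hat A\|$, with strict inequality if $E\ne0$. Whenever $x=Z^\top b$,*
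$$\tilde A^\top(\tilde Ax-b)=(A^\top A+E^\top E)x-A^\top b .\tag{3.8}$$

*Proof.* With $F=Z^\top A-\frac12I$ and $G=Z^\top$, equation (3.7) reads
$$\operatorname{Ric}(\Delta):=E^\top E+F^\top\Delta+\Delta F-\Delta GG^\top\Delta=0 .$$
Let $\Delta(s)$ solve $\Delta'=\operatorname{Ric}(\Delta)$ with $\Delta(0)=0$. By Theorem A.2, $z_0^\top\Delta(s)z_0$ is the minimum of $\int_0^s(|Ez|^2+|v|^2)$ subject to $\dot z=Fz+Gv$ and $z(0)=z_0$. So $\Delta(s)$ is positive semidefinite and nondecreasing in $s$. The feedback $v=-Az$ gives $\dot z=-z/2$, and hence $\Delta(s)\preceq A^\top A+E^\top E$.

Therefore $\Delta=\lim_{s\to\infty}\Delta(s)$ exists. The derivative $\Delta'(s)$ tends to $\operatorname{Ric}(\Delta)$, which must vanish because $\Delta(s)$ is bounded. Each $\Delta(s)$ is continuous in $(A,E,Z)$, so $\Delta$ is Borel.

Taking traces in (3.7) gives $\|\tilde A\|^2=\|\hat A\|^2-\operatorname{tr}\Delta$. If $\operatorname{tr}\Delta=0$, then $\Delta=0$, and $\operatorname{Ric}(0)=0$ forces $E=0$. Finally, by (3.7) the two sides of (3.8) differ by $\Delta(Z^\top b-x)$. ∎

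We can now prove the main result. The use of strict convexity to pass from weak to strong convergence follows a well-known principle; see [15].

**Theorem 3.9** (Convergence of unconstrained minimizers). *Let $p>3$, assume (H3), and let $u_N=(A_N,\alpha_N,\lambda_N)$ solve $(\mathfrak Q_N)$.*

1. *$V_N\to V$, and $(\mathfrak Q^+)$ has a solution, with optimal value $V$.*
2. *Every subsequence of $(u_N)$ has a further subsequence along which, for some solution $\hat u$ of $(\mathfrak Q^+)$,*
$$\alpha_N\to\alpha,\quad\lambda_N\to\lambda,\quad\|A_N\|\to\|\hat A\|\quad\text{strongly in }L^p,$$
$$A_N\rightharpoonup A\ \text{ in }L^p,\qquad(A_N-A)^\top(A_N-A)\rightharpoonup E^\top E\ \text{ in }L^{p/2}.$$
*Along it, the network states $x_j^k$ and the states $x_j$ of $\hat u$ satisfy $\max_{j,k}|x_j^k-x_j(t_k)|\to0$.*
3. *If $b_1,\dots,b_J$ are linearly independent, then $E=0$ a.e. for every solution of $(\mathfrak Q^+)$. Consequently $(\mathfrak Q)$ has a solution, $(u_N)$ is relatively compact in $L^p$, and every cluster point solves $(\mathfrak Q)$.*

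*Proof.* Theorem 3.5 with $\mathcal D=\mathcal U^p$ gives $V_N\to V$.

**Step 1: $\inf\mathcal J^+=V$.** Clearly $\inf\mathcal J^+\le V$. By Theorem 3.4, $\mathcal J^+$ is continuous in $L^p$. So it suffices to prove $\mathcal J^+(\hat u)\ge V$ for piecewise constant $\hat u$.

Divide each interval of constancy into $l$ equal periods. In every period use the matrices $A_i$ of Lemma 3.6 for the time fractions $\theta_i$, and keep $\alpha$ and $\lambda$. The resulting ordinary parameter $v_l$ has the same penalty as $\hat u$, and $\Phi(v_l)\rightharpoonup\Phi^+(\hat u)$ in $L^1$ as $l\to\infty$. By Proposition 3.2(3), $V\le\mathcal J(v_l)\to\mathcal J^+(\hat u)$.

**Step 2: the limit is optimal.** Let $\gamma=p/3>1$. The sequence $u_N$ is bounded in $L^p$, so $\Psi(u_N)$ is bounded in $L^\gamma$. Pass to a subsequence along which $\Psi(u_N)\rightharpoonup(\varphi,s_1,s_2,s_3)$ in $L^\gamma$ and the three integrals in $\mathcal H(u_N)$ converge. By Mazur's theorem the weak limit takes values in $\mathcal K$ a.e.

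Put $\hat u=\Pi(\varphi,s_1,s_2,s_3)$. Since $\Phi^+(\hat u)=\varphi$, Proposition 3.2 and (3.6) give the convergence of the states. By Lemma 3.7 and weak lower semicontinuity,
$$\int\|\hat A\|^p\le\int s_1^\gamma\le\lim\int\|A_N\|^p,\tag{3.9}$$
and likewise for $\alpha$ and $\lambda$. Hence
$$V\le\mathcal J^+(\hat u)\le\lim\mathcal J_N(u_N)=V .$$
This proves (1).

By (H3), equality must hold throughout (3.9) and its two analogs. Thus $\|A_N\|^3\rightharpoonup s_1=\|\hat A\|^3$ in $L^\gamma$, with convergence of the norms. Since $L^\gamma$ is uniformly convex, the convergence is strong. The inequality $|a-a'|^3\le|a^3-a'^3|$ for $a,a'\ge0$ now gives $\|A_N\|\to\|\hat A\|$ in $L^p$. The same argument applies to $\alpha_N$ and $\lambda_N$.

**Step 3: the weak limits.** Let $(A',Q')$ be a weak cluster point of $(A_N,A_N^\top A_N)$ in $L^p\times L^{p/2}$. Since $\alpha_N\to\alpha$ strongly in $L^p$ and $3/p<1$, we may pass to the limit in the products $\alpha_NA_N$ and $\alpha_NA_N^\top A_N$. This gives
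$$\alpha A'=\alpha A,\qquad\alpha Q'=\alpha(A^\top A+E^\top E).$$
On $\{\alpha=0\}$ we have $\hat A=0$ by Lemma 3.7, so $A_N\to0$ strongly there. Hence $A'=A$ and $Q'=A^\top A+E^\top E$ a.e. Expanding $(A_N-A)^\top(A_N-A)$ completes the proof of (2).

**Step 4: independent observations.** Let $\hat u$ solve $(\mathfrak Q^+)$. Let $B$ and $X(t)$ be the matrices with columns $b_j$ and $x_j(t)$, and put
$$Z(t)=B(B^\top B)^{-1}X(t)^\top .$$
Then $x_j(t)=Z(t)^\top b_j$ for every $j$. Applying Lemma 3.8 at each $t$ gives a measurable $\tilde A$ with $(\tilde A,\alpha,\lambda)\in\mathcal U^p$. By (3.8) and uniqueness, this ordinary parameter has the same states as $\hat u$.

If $E\ne0$ on a set of positive measure, then $\int\|\tilde A\|^p<\int\|\hat A\|^p$. Hence $\mathcal J(\tilde A,\alpha,\lambda)<\mathcal J^+(\hat u)=V$, which is impossible. So $E=0$, and $(A,\alpha,\lambda)$ solves $(\mathfrak Q)$.

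In (2) we now have $A_N\rightharpoonup A$ with convergence of the $L^p$ norms. Uniform convexity of $L^p([0,T];\mathbb R^{m\times n})$ gives $A_N\to A$ strongly. ∎

### 3.4. Uniform bounds and convergence rates

The proof below rounds averaged controls so that the accumulated error stays bounded. This idea is standard in mixed-integer control [16]; we implement it with the Bárány–Grinberg theorem.

**Theorem 3.10** (Rate of convergence of optimal values). *Let $p>3$, $\beta_1,\beta_2,\beta_3>0$ and $\psi(s)=s$, and let $\ell$ be locally Lipschitz. For arbitrary data, the solutions of $(\mathfrak Q_N)$ are bounded in $L^\infty$ uniformly in $N$, and*
$$|V_N-V|\le CN^{-\nu}.$$

*Proof.* **Step 1: boundedness.** Let $u_N=(u^k)$ solve $(\mathfrak Q_N)$. Since $\mathcal J_N(u_N)\le\mathcal J_N(0)=\ell(x^0)$, the numbers $a_k=h|\Phi(u^k)|$ have bounded sum.

Replace one $u^k$ by $0$, which turns that layer into the identity. By (3.5), the state after this layer changes by at most $Ca_k$. A later layer $l$ is $(1+a_l)$-Lipschitz, so the output also changes by at most $Ca_k$. Both outputs are bounded, so the loss increases by at most $Ch(|u^k|^2+|u^k|^3)$. The penalty decreases by at least $ch|u^k|^p$, with $c>0$ independent of $N$. Optimality gives
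$$c|u^k|^p\le C(|u^k|^2+|u^k|^3).$$
As $p>3$, it follows that $|u^k|\le C$.

**Step 2: lower bound for $V_N$.** Now $\omega_N(\Phi(u_N))\le Ch$. Proposition 3.2(2) gives $V\le\mathcal J(u_N)\le V_N+Ch^\nu$.

**Step 3: upper bound for $V_N$.** By Step 1 and Theorem 3.9(2), $(\mathfrak Q^+)$ has a bounded solution $\hat u$. Let $\varphi=(M,K,\mu)=\Phi^+(\hat u)$ and
$$\hat u^k=\Pi\Big(\frac1h\int_{\Omega_k}\Psi(\hat u)\Big).$$
These parameters are uniformly bounded, and $h\Phi^+(\hat u^k)=(M_k,K_k,\mu_k)$. By Lemma 3.7 and Jensen's inequality, their penalty is at most that of $\hat u$.

By Lemma 3.6, $\Phi^+(\hat u^k)$ is a convex combination of finitely many points $\Phi(v)$, where each $v$ has the same $\alpha$, $\lambda$ and matrix norm as $\hat u^k$. By Theorem A.3 we can choose one such $v^k$ for each $k$ so that the differences
$$(D_1^k,D_2^k,0)=\Phi(v^k)-\Phi^+(\hat u^k)$$
have partial sums bounded by $C$.

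Fix a sample. The states $w^k$ of the network with parameters $(v^k)$ satisfy
$$w^{k+1}=w^k-M_kw^k+K_k^\top b-\mu_k\xi^{k+1}+d^k,\qquad d^k=h\big(-D_1^kw^k+(D_2^k)^\top b\big),$$
with $\xi^{k+1}\in\partial\mathcal R(w^{k+1})$. Since $|w^k|\le C$ and $|w^{k+1}-w^k|\le Ch$, summation by parts gives $|\sum_{l<k}d^l|\le Ch$.

Define $z(0)=x^0$ and $\dot z=-Mw^k+K^\top b-\mu\xi^{k+1}$ on $\Omega_k$. Then $z(t_k)=w^k-\sum_{l<k}d^l$ and $|\dot z|\le C$, so $z$ is a $Ch$-solution for $\varphi$. Lemma 3.1 gives $|w^N-x(T)|\le Ch^\nu$, where $x$ is the state of $\hat u$. Hence $V_N\le V+Ch^\nu$. ∎

**Remark 3.11** (Sharpness). Let $p>3$, $m=n=J=T=1$, $\mathcal R=0$, $b=0$, $x^0=1$, $\ell(x)=x^2/2$, $\beta_i=1$ and $\psi(s)=s$. Then $x(1)=e^{-a}$, where
$$a=\int_0^1\alpha A^2\le\|\alpha\|_{L^p}\|A\|_{L^p}^2 .$$
So some constant parameter is optimal. Small constants $A=\alpha>0$ with $\lambda=0$ show that $V<1/2$, and hence $a>0$ at the optimum. Using the optimal constant in the network gives, for $N>a$,
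$$V-V_N\ge\tfrac12\big(e^{-2a}-(1-a/N)^{2N}\big)\ge\tfrac12e^{-2a}\big(1-e^{-a^2/N}\big).$$
Thus the rate $1/N$ cannot be improved in the class of separable regularizers.

In this example the signs of the $A^k$ do not affect $\mathcal J_N$. Given minimizers, choose each sign opposite to that of the preceding partial sum. Then $|\int_0^tA_N|\le Ch$, so $A_N\rightharpoonup0$. On the other hand, every limit in Theorem 3.9(2) has $\hat A\ne0$, because $V<1/2$. These minimizers have no strongly convergent subsequence. So the independence hypothesis in Theorem 3.9(3) cannot be dropped.

**Remark 3.12** (The spectral norm). The proofs of Theorems 3.4 and 3.5 and of the results in Section 4 apply to any matrix norm in $\mathcal H$. For $J=1$ and $b\ne0$, the problem with the spectral norm $\|\cdot\|_2$ reduces to the one above. Given $A$ and the current state $x$, put
$$r=b-Ax,\qquad w=A^\top r,\qquad\rho=\frac{|b|}2+\Big|r-\frac b2\Big|\ge|r|,\qquad A'=\frac{bw^\top}{\rho|b|}.$$
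Then $\langle w,x\rangle=\langle r,b-r\rangle=\rho(|b|-\rho)$. Hence $b-A'x=\rho b/|b|$ and $A'^\top(b-A'x)=w$. Moreover $\|A'\|=\|A'\|_2=|w|/\rho\le\|A\|_2$.

So replacing $A$ by $A'$ preserves all states, in discrete and in continuous time. Under (H3), the two norms therefore give the same $V_N$ and $V$. After this replacement, spectral-norm minimizers are Frobenius-norm minimizers. For $p>3$, Theorem 3.9(3) applies to them, and their cluster points solve $(\mathfrak Q)$ for both norms.

## 4. Deep-layer limits of the learning problems for $p\le3$

### 4.1. The critical case $p=3$

An *impulsive parameter* $w$ consists of $u\in\mathcal U^3$ and finitely many triples $(\sigma_i,A_i,\alpha_i)$, with distinct times $\sigma_i\in[0,T)$, matrices $A_i\in\mathbb R^{m\times n}$ and $\alpha_i\ge0$. Its states start from $x_j(0-)=x_j^0$, follow (2.2) between the times $\sigma_i$, and jump according to
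$$x_j(\sigma_i+)=(I-\alpha_iA_i^\top A_i)\,x_j(\sigma_i-).$$
Define $\mathcal J^{\rm imp}(w)$ like $\mathcal J$, adding $\sum_i\|A_i\|^3$ to $\int\|A\|^3$ and $\sum_i\alpha_i^3$ to $\int\alpha^3$. Let $V^{\rm imp}=\inf\mathcal J^{\rm imp}$.

**Theorem 4.1** (Impulsive limit). *If $p=3$ and (H3) holds, then $V_N\to V^{\rm imp}$.*

*Proof.* **Step 1: converting layers into jumps.** Let $u\in\mathcal U_N$ with $\|u\|_{L^3}\le\rho$, and let $S\subset\{0,\dots,N-1\}$. Define $w[u,S]$ by setting $u$ to zero on $\Omega_k$ and inserting the jump $(t_k,h^{1/3}A^k,h^{1/3}\alpha^k)$, for each $k\in S$. Its penalty is at most $\mathcal H(u)$, with equality if $\lambda^k=0$ for all $k\in S$.

Fix a sample and use the notation of Section 3.1 for $\Phi(u)$. The jump at $t_k$ multiplies the state by $I-M_k$. As in (3.4), the state $x$ of $w[u,S]$ is bounded by $C(\rho)$. Put $e_k=|x^k-x(t_k-)|$.

For $k\notin S$, (3.3) and (3.5) give $e_{k+1}^2\le e_k^2+Ca_k^2$. For $k\in S$, we have $\|K_k\|+\mu_k\le h|u^k|^2$, so $e_{k+1}\le(1+a_k)e_k+Ch|u^k|^2$. All these quantities are bounded, and therefore
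$$e_{k+1}^2\le(1+a_k)^2e_k^2+Ch|u^k|^2 .$$
Since $\sum_ka_k\le C$, iteration and Hölder's inequality yield
$$e_N^2\le C\Big(\max_{k\notin S}a_k+(h\,\#S)^{1/3}\Big).\tag{4.1}$$

**Step 2: lower bound.** Solutions $u_N$ of $(\mathfrak Q_N)$ are bounded in $L^3$ by (H3). Take $S=\{k:a_k>h^{1/2}\}$, so that $\#S\le Ch^{-1/2}$. The right side of (4.1) tends to zero. Hence
$$V^{\rm imp}\le\mathcal J^{\rm imp}(w[u_N,S])\le V_N+o(1).$$

**Step 3: upper bound.** Fix an impulsive parameter $w$ with ordinary part $u$. For large $N$ its jump times lie in distinct intervals $\Omega_{k_i}$. Let $S=\{k_i\}$. Let $u_N$ equal $(h^{-1/3}A_i,h^{-1/3}\alpha_i,0)$ on $\Omega_{k_i}$ and $\mathcal P_Nu$ elsewhere.

Then $u_N$ is bounded in $L^3$, and the ordinary part $\tilde u_N$ of $w[u_N,S]$ converges to $u$ in $L^3$. In particular $\max_{k\notin S}a_k\to0$. By (4.1), $\mathcal J_N(u_N)-\mathcal J^{\rm imp}(w[u_N,S])\to0$.

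Since $\tilde u_N=0$ on $\Omega_{k_i}$, moving the jump from $t_{k_i}$ to $\sigma_i$ does not change the final state. Between consecutive jump times, apply Proposition 3.2(3) and the nonexpansiveness in the initial state given by (3.3). This shows $\mathcal J^{\rm imp}(w[u_N,S])\to\mathcal J^{\rm imp}(w)$. Hence $\limsup V_N\le\mathcal J^{\rm imp}(w)$. ∎

**Proposition 4.2.** *For $p=3$ there is a single-sample problem satisfying (H3), with $b\ne0$, $\mathcal R=\|\cdot\|_1$ and squared loss, such that $\lim V_N<V$. For this problem no subsequence of minimizers converges in $L^3$.*

*Proof.* Take $m=n=T=1$, $b=1$, $x^0=100$, $\ell(x)=x^2/2$, $\psi(s)=s$ and $\beta_i=5000/\kappa$, where $\kappa=3\cdot2^{-2/3}<2$. By the arithmetic-geometric mean inequality, $|A|^3+\alpha^3\ge\kappa\alpha A^2$, with equality when $|A|^3=2\alpha^3$. One jump attaining equality with $\alpha A^2=1/2$, together with $u=0$, gives
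$$V^{\rm imp}\le1250+2500=3750 .$$

Now suppose $\mathcal J(u)\le\mathcal J(0)=5000$. Then $\int(|A|^3+\alpha^3+\lambda^3)\le\kappa$. So $a:=\int\alpha A^2\le1$ and $\int\alpha(|A|+\lambda)\le2\kappa^{2/3}<4$. Variation of constants gives $x(1)\ge100e^{-a}-4>0$. Therefore
$$\mathcal J(u)\ge5000(e^{-2a}+a)-400\ge2500(1+\ln2)-400>3800 .$$
Thus $V>V^{\rm imp}$. If a subsequence of minimizers converged to some $u$ in $L^3$, Theorem 3.4 would give $\mathcal J(u)=V^{\rm imp}<V$, which is impossible. ∎

### 4.2. The case $1\le p<3$

Here $O(\log N)$ layers can fit the data at vanishing cost. Rescaling the state to make layers cheap is also used for minimum-norm ResNets in [17]. Step 3 of the proof of Theorem 4.4 adapts the classical argument for nonpolynomial ridge functions [18]; see [19] for related interpolation results.

**Lemma 4.3.** *Let $P\in\mathbb R^{n\times n}$ be symmetric and $W\in\mathbb R^{n\times m}$. Then $x\mapsto Px+Wb$ is a composition of $4n$ maps $x\mapsto x-G^\top(Gx-b)$, with matrices $G\in\mathbb R^{m\times n}$ independent of $x$ and $b$.*

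*Proof.* Work in an orthonormal eigenbasis of $P$. For a basis vector $e$, the choice $G=ge^\top$ changes only the coordinate $\zeta=\langle e,x\rangle$, by
$$\zeta\mapsto(1-|g|^2)\zeta+\langle g,b\rangle .$$
Every real $c$ is a product of two numbers in $(-\infty,1]$. So two steps produce $c\zeta+\langle d,b\rangle$ for some $d\in\mathbb R^m$.

For a unit vector $f$ and $\rho\ge1$, the step $g=\sqrt{1+1/\rho}\,f$ followed by $g=\sqrt{1+\rho}\,f$ gives
$$\zeta\mapsto\zeta+\sqrt{1+\rho}\,(1-\sqrt\rho)\langle f,b\rangle .$$
The scalar factor takes every value in $(-\infty,0]$. So two more steps add any prescribed linear form in $b$. ∎

**Theorem 4.4** (Degenerate $\Gamma$-limit). *Let $1\le p<3$ and $\ell_*=\inf\ell$. Assume that either*

- *(a) $b_1,\dots,b_J$ are linearly independent, or*
- *(b) the $b_j$ are nonzero and pairwise nonparallel, and $\mathcal R$ is not a polynomial.*

*Then $\mathcal J_N\circ\mathcal P_N$ $\Gamma$-converges on $\mathcal U^p$ to $\ell_*+\mathcal H$. If (H3) holds, then $V_N\to\ell_*+\mathcal H(0)$, and the solutions of $(\mathfrak Q_N)$ converge to $0$ in $L^p$.*

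*Proof.* **Step 1: linear maps.** Call a sequence of layers, one sequence for each large $N$, *cheap* if it has $O(\log N)$ layers, all with $|u^k|=O(h^{-1/3})$. A fixed finite concatenation of cheap sequences is cheap.

Let $\varepsilon$ be the power of $2$ in $[h^{1/3},2h^{1/3})$. The layer with parameter $(G/\varepsilon,\varepsilon^2/h,0)$ acts by $x\mapsto x-G^\top(Gx-\varepsilon b)$. By Lemma 4.3, for fixed symmetric $P$ and fixed $W$, a cheap sequence of $4n$ layers realizes $x\mapsto Px+\varepsilon Wb$ exactly, for all samples at once.

Repeated doubling or halving realizes $x\mapsto\varepsilon^{\pm1}x$ with $O(\log N)$ layers. Since $Px+Wb=\varepsilon^{-1}(P\varepsilon x+\varepsilon Wb)$, a cheap sequence also realizes $x\mapsto Px+Wb$.

**Step 2: nonlinear maps.** Let $\tau=\varepsilon^3<8h$. The layer $(0,1,\tau/h)$ applies $\operatorname{prox}_{\tau\mathcal R}$. For $P$ symmetric and invertible, a cheap sequence therefore performs
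$$x\ \mapsto\ Wb-\tau P^{-1}x\ \mapsto\ z:=Wb-\tau P^{-1}x-\tau\xi\ \mapsto\ -\tau^{-1}P(z-Wb)=x+P\xi ,$$
where $\xi\in\partial\mathcal R(z)$. For bounded $x$ we have $z=Wb+O(\tau)$. If $\mathcal R$ is differentiable at $Wb$, then $\xi\to\nabla\mathcal R(Wb)$, uniformly for bounded $x$.

Let $\mathcal W$ be the set of $W$ such that $\mathcal R$ is differentiable at every $Wb_j$. It has full measure, since each map $W\mapsto Wb_j$ is onto. Let $\mathcal V\subset(\mathbb R^n)^J$ be the linear space of finite sums
$$\Big(W_0b_j+\sum_iP_i\nabla\mathcal R(W_ib_j)\Big)_{j=1}^J,$$
with $W_0$ arbitrary, $P_i$ symmetric and $W_i\in\mathcal W$. Every symmetric matrix is a sum of two invertible symmetric matrices, so we may take each $P_i$ invertible. Start with the map $x\mapsto W_0b$ and add the other terms one at a time. For every $v\in\mathcal V$ this gives a cheap sequence whose outputs do not depend on its input states and converge to $v$.

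**Step 3: $\mathcal V=(\mathbb R^n)^J$.** In case (a) the terms $W_0b_j$ suffice. In case (b) we may assume $J\ge2$. Suppose that $(\gamma_j)$ is orthogonal to $\mathcal V$ and, say, $\gamma_1\ne0$. Fix a symmetric $P$ and put $f_j=\langle P\gamma_j,\nabla\mathcal R\rangle$. These functions are defined a.e. and locally bounded, and $\sum_jf_j(Wb_j)=0$ for a.e. $W$.

For a mollifier $\eta$ on $\mathbb R^{n\times m}$, let $g_j(v)=\int f_j(v-W'b_j)\eta(W')\,dW'$. Then $W\mapsto g_j(Wb_j)$ is the mollification of $W\mapsto f_j(Wb_j)$. So each $g_j$ is smooth, and
$$\sum_jg_j(Wb_j)=0\qquad\text{for all }W .$$
For $j\ge2$ choose $d_j$ with $\langle d_j,b_j\rangle=0$ and $\langle d_j,b_1\rangle=1$. Differentiate this identity in the directions $v_2d_2^\top,\dots,v_Jd_J^\top$, with arbitrary $v_j\in\mathbb R^n$. All terms but the first vanish, so $\partial_{v_2}\cdots\partial_{v_J}g_1=0$. Thus $g_1$ is a polynomial of degree at most $J-2$.

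As the support of $\eta$ shrinks, $g_1\to f_1$ in $L^1_{\rm loc}$. So $f_1$ agrees a.e. with such a polynomial. The vector $P\gamma_1$ is arbitrary, so every partial derivative of the locally Lipschitz function $\mathcal R$ is a polynomial a.e. Hence $\mathcal R$ is a polynomial, contrary to (b).

**Step 4: conclusion.** If $u_N\to u$ in $L^p$, then
$$\mathcal J_N(\mathcal P_Nu_N)\ge\ell_*+\mathcal H(\mathcal P_Nu_N)\to\ell_*+\mathcal H(u).$$
This is the liminf inequality.

Given $u\in\mathcal U^p$ and $v\in(\mathbb R^n)^J$, define $u_N$ by replacing the last layers of $\mathcal P_Nu$ with the cheap sequence for $v$. These layers occupy a time interval of length $O(h\log N)$. Their contribution to $\int|u_N|^p$ is $O(h^{1-p/3}\log N)$, which tends to zero. Hence $u_N\to u$ in $L^p$ and $\mathcal J_N(u_N)\to\ell(v)+\mathcal H(u)$. Letting $\ell(v)\to\ell_*$ and taking a diagonal sequence gives a recovery sequence.

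Under (H3) we have $V_N\ge\ell_*+\mathcal H(0)$, and the recovery sequence at $u=0$ gives $V_N\to\ell_*+\mathcal H(0)$. Minimizers then satisfy $\mathcal H(u_N)\to\mathcal H(0)$. As $\psi$ is strictly increasing, $u_N\to0$ in $L^p$. ∎

Taking $u=0$ and $\ell(x^0)>\ell_*$ shows that $L^q$ cannot be replaced by $L^p$ in Theorem 3.4 when $p<3$. The optimal values fail to converge to $V$ as well.

**Corollary 4.5.** *In the setting of Theorem 4.4, let $0\in\partial\mathcal R(0)$, $\mathcal L(x;y)=\frac12|x-y|^2$, $\psi(s)=s$ and $\beta_1,\beta_2,\beta_3>0$. If $|y_j|>|x_j^0|$ for some $j$, then*
$$\lim_{N\to\infty}V_N=0<V .$$

*Proof.* The limit is given by Theorem 4.4. Along (2.2),
$$\langle x_j,\dot x_j\rangle\le\alpha\langle Ax_j,b_j-Ax_j\rangle\le\tfrac14\alpha|b_j|^2 .$$
So $|x_j(T)|^2\le|x_j^0|^2+\frac12|b_j|^2\int\alpha$. If $\mathcal J$ tended to zero along a sequence, then $\int\alpha\to0$ and $x_j(T)\to y_j$ along it. This would give $|y_j|\le|x_j^0|$. ∎

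**Remark 4.6.** The limit $0$ of the minimizers need not solve $(\mathfrak Q)$. In Corollary 4.5 take $m=n=J=T=1$, $x^0=0$, $b=y=1$ and $\beta_i=1/10$. The constant parameter $(1,1,0)$ has objective $e^{-2}/2+1/5<1/2=\mathcal J(0)$.

The experiment in [2, Section 5] uses $p=2$, $\psi(s)=s$, $\mathcal R=\|\cdot\|_1$ and the squared loss. Without parameter bounds, Corollary 4.5 applies to this model as soon as the observations are nonzero and pairwise nonparallel and some $|y_j|>|x_j^0|$. This is consistent with the theorems of [2], and shows that their boundedness hypothesis is essential for $p=2$.

## 5. Conclusion

For $p>3$, the parameter penalty alone makes the learning problems of the basic FBS-network converge. With linearly independent observations it also yields the strong compactness of minimizers that was previously assumed. The threshold is exact: jumps appear at $p=3$, and for $p<3$ a logarithmic number of layers can fit the data at vanishing cost.

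All these statements concern global minimization, and not the iterates of a training algorithm. We have not determined whether the rate $N^{-1/2}$ is optimal for nonseparable regularizers, or for which linearly dependent observations $(\mathfrak Q)$ itself has a solution.

## References

[1] X. Lin, C. Wu, Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (I): feed-forward systems, *IMA J. Numer. Anal.* (2025).

[2] X. Lin, C. Wu, Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (II): learning problems, arXiv:2605.27133.

[3] W. E, A proposal on machine learning via dynamical systems, *Commun. Math. Stat.* 5 (2017).

[4] E. Haber, L. Ruthotto, Stable architectures for deep neural networks, *Inverse Problems* 34 (2017).

[5] M. Thorpe, Y. van Gennip, Deep limits of residual neural networks, *Res. Math. Sci.* 10 (2023); arXiv:1810.11741.

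[6] J. Huang, Y. Gao, C. Wu, On dynamical system modeling of learned primal-dual with a linear operator $\mathcal K$: stability and convergence properties, *Inverse Problems* 40 (2024).

[7] J. Huang et al., Mathematical modeling and convergence analysis of deep neural networks with dense layer connectivities in deep learning, arXiv:2510.02049.

[8] T. Roubíček, *Relaxation in Optimization Theory and Variational Calculus*, de Gruyter, 1997.

[9] N. S. Papageorgiou, V. D. Rădulescu, D. D. Repovš, Relaxation methods for optimal control problems, arXiv:2005.11708.

[10] M. Sandberg, The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one, arXiv:0901.4811.

[11] B. S. Mordukhovich, Y. Tian, Implicit Euler approximation and optimization of one-sided Lipschitzian differential inclusions, arXiv:1410.2207.

[12] A. Sharifnassab, S. J. Golestani, When do trajectories have bounded sensitivity to cumulative perturbations?, arXiv:1905.11746.

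[13] R. E. Kalman, Contributions to the theory of optimal control, *Bol. Soc. Mat. Mexicana* 5 (1960).

[14] J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, *IEEE Trans. Automat. Control* 16 (1971).

[15] A. Visintin, Strong convergence results related to strict convexity, *Comm. Partial Differential Equations* 9 (1984).

[16] S. Sager, H. G. Bock, M. Diehl, The integer approximation error in mixed-integer optimal control, *Math. Program.* 133 (2012).

[17] E. Boix-Adserà, On the inductive bias of infinite-depth ResNets and the bottleneck rank, arXiv:2501.19149.

[18] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Networks* 6 (1993).

[19] J. Cheng, Q. Li, T. Lin, Z. Shen, Interpolation, approximation and controllability of deep neural networks, arXiv:2309.06015.

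[20] I. Bárány, V. S. Grinberg, On some combinatorial questions in finite-dimensional spaces, *Linear Algebra Appl.* 41 (1981).

## A. Appendix: background results

**Definition A.1** ($\Gamma$-convergence). Functionals $F_N$ on a metric space $\Gamma$-converge to $F$ if, at every point $u$, each sequence $u_N\to u$ satisfies $\liminf F_N(u_N)\ge F(u)$, and some sequence $u_N\to u$ satisfies $\limsup F_N(u_N)\le F(u)$. The latter is called a recovery sequence.

**Theorem A.2** (Finite-horizon linear-quadratic control [13]). *Let $F\in\mathbb R^{n\times n}$, $G\in\mathbb R^{n\times m}$, and let $\Sigma\succeq0$ be symmetric. The solution of*
$$\Delta'=\Sigma+F^\top\Delta+\Delta F-\Delta GG^\top\Delta,\qquad\Delta(0)=0,$$
*exists and is symmetric for all $s\ge0$. For every $z_0\in\mathbb R^n$,*
$$z_0^\top\Delta(s)z_0=\min_{v\in L^2}\Big\{\int_0^s(z^\top\Sigma z+|v|^2):\ \dot z=Fz+Gv,\ z(0)=z_0\Big\}.$$

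**Theorem A.3** (Bárány–Grinberg [20]). *Let $C_0,\dots,C_{N-1}$ be finite subsets of the unit ball of a $d$-dimensional normed space, each containing $0$ in its convex hull. Then there are $c_k\in C_k$ such that every partial sum $c_0+\dots+c_k$ has norm at most $2d$.*
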